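# Unconstrained Online Learning with Unbounded Losses: A First-Order Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobsen and Cutkosky (2023) showed that regret $\tilde O(G\|u\|\sqrt T+L\|u\|^2\sqrt T)$ is attainable in an unbounded domain whenever $\|g_t\|\le G+L\|w_t\|$. Their proof rests on a stability lemma for functions whose third derivative is controlled by the second, applied to a piecewise-defined regularizer. We give a short, self-contained proof that uses neither derivative. Stability follows from one comparison of learning rates and the inequality $2ab\le a^2+b^2$. The result holds for the original algorithm, in any Hilbert space and over the full range of parameters, with slightly smaller constants.

## 1. Online Learning in Unbounded Domains

Online convex optimization is a game played for $T$ rounds on a closed convex subset $W$ of a real Hilbert space $\mathcal H$. At time $t$ the learner commits to $w_t\in W$ and is then shown a convex loss $\ell_t$. For any subgradients $g_t\in\partial\ell_t(w_t)$, its *regret* against a comparator $u\in W$ satisfies
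$$
R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle .
$$
We are concerned with the right-hand side when neither $\|u\|$ nor $\|g_t\|$ has an a priori bound.

If bounds $\|u\|\le D$ and $\|g_t\|\le G$ are both given, gradient descent has regret $O(DG\sqrt T)$ (Zinkevich, 2003). If only $G$ is given, comparator-adaptive methods have regret $\tilde O(G\|u\|\sqrt T)$ plus a constant, for all $u$ at once (Streeter and McMahan, 2012; Orabona and Pál, 2016; Cutkosky and Orabona, 2018). The regularizer studied below was designed for that setting by Jacobsen and Cutkosky (2022). Zhao et al. (2026) streamline its analysis through Follow-the-Regularized-Leader in their work on gradient variation for smooth losses.

When $G$ is unknown too, guarantees are stated in terms of $\max_t\|g_t\|$ (Cutkosky, 2019; Mhammedi and Koolen, 2020; Cutkosky and Mhammedi, 2024). Kwon (2026) gives a particularly simple algorithm of this kind. If the gradients grow with the iterates, however, that maximum depends on the learner's own trajectory and may be huge.

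Jacobsen and Cutkosky (2023) treat such growth directly, under a condition that Telgarsky (2022) had studied in stochastic optimization. Their main theorem keeps the regret at the origin constant and pays an extra $L\|u\|^2\sqrt T$ elsewhere. Neu and Okolo (2024) independently found nearly the same way to cancel growing gradients in saddle-point problems. Their bound corresponds to regret of order $\sqrt T$ even at the origin, so it does not recover the theorem. The original proof is the only one of the full statement that we know.

This note gives a simpler proof. Section 2 states the theorem and isolates the one inequality that carries its difficulty. Section 3 proves that inequality, and Appendix A completes the argument by telescoping. Only elementary convex analysis is assumed.

**Notations.** The norm is that of $\mathcal H$, and logarithms are natural. For differentiable $f$, we write $D_f(x|y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Sums of squares are abbreviated as $G^2_{1:t}=\sum_{s\le t}G_s^2$ and $L^2_{1:t}=\sum_{s\le t}L_s^2$. Logarithmic factors are omitted in $\tilde O(\cdot)$.

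## 2. Regret against Quadratically Bounded Losses

Gradient growth is measured from a reference point of $W$. Following Jacobsen and Cutkosky (2023), we translate this point to the origin, so that $0\in W$.

**Definition 2.1.** The vectors $g_t$ are *$(G_t,L_t)$-quadratically bounded* along the iterates $w_t$ if $\|g_t\|\le G_t+L_t\|w_t\|$ in every round.

The learner knows bounds $G_{\max}>0$ and $L_{\max}\ge0$ such that $G_t\in[0,G_{\max}]$ and $L_t\in[0,L_{\max}]$. Given parameters $\epsilon,k,\kappa,c$, define
$$
V_t=cG_{\max}^2+G^2_{1:t-1},\qquad
\alpha_t=\frac{\epsilon G_{\max}}{\sqrt{V_t}\,\log^2(V_t/G_{\max}^2)},\qquad
F_t(x)=\log\Big(1+\frac{x}{\alpha_t}\Big),
$$
$$
S_t=\sqrt{L_{\max}^2+L^2_{1:t-1}},\qquad
\lambda_t=\frac{L_t^2}{\sqrt{L^2_{1:t}}}\quad(\lambda_t=0\text{ if }L_t=0).
$$
The regularizer $\psi_t$ is given by
$$
h_t(x)=k\inf_{0<\eta\le 1/G_{\max}}\Big[\frac{F_t(x)}{\eta}+\eta V_t\Big],\tag{1}
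$$
$$
\Psi_t(w)=\int_0^{\|w\|}h_t(x)\,dx,\qquad
\psi_t(w)=\Psi_t(w)+\frac{\kappa S_t}{2}\|w\|^2 .
$$

> **Algorithm 1** (Jacobsen and Cutkosky, 2023). Start from $w_1=0$. In round $t$:
>
> 1. Play $w_t$ and obtain $g_t,G_t,L_t$.
> 2. Put $\tilde g_t=g_t+\lambda_tw_t$.
> 3. Move to
> $$w_{t+1}=\operatorname*{arg\,min}_{w\in W}\ \langle\tilde g_t,w\rangle+D_{\psi_t}(w|w_t)+\psi_{t+1}(w)-\psi_t(w).$$

The function $h_t$ is continuous and increases from $h_t(0)=0$ to infinity. Hence $\Psi_t$ is strictly convex, superlinear and differentiable, with $\nabla\Psi_t(0)=0$. The objective in step 3 is $\psi_{t+1}$ plus an affine function, so the update is well defined.

**Theorem 2.2.** *Let $\epsilon>0$, $k\ge3$, $\kappa\ge4$ and $c\ge4$. Suppose that the $g_t$ are $(G_t,L_t)$-quadratically bounded along the iterates of Algorithm 1. Then for every $T\ge1$ and $u\in W$, with $F=F_{T+1}(\|u\|)$,*
$$
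\sum_{t=1}^T\langle g_t,w_t-u\rangle\le
\epsilon G_{\max}
+2k\|u\|\max\Big\{\sqrt{V_{T+1}F},\ G_{\max}F\Big\}
+\Big(\frac\kappa2+1\Big)\|u\|^2\sqrt{L_{\max}^2+L^2_{1:T}} .
$$

This is Theorem 2.2 of Jacobsen and Cutkosky (2023), in the explicit form of their Appendix B.1. Their bound has $2\epsilon G_{\max}$ in place of $\epsilon G_{\max}$, and $\kappa$ in place of $\kappa/2+1$. Their $\rho_t$ is $1/S_t$, and their $\varphi_t$ is $\frac{\lambda_t}2\|\cdot\|^2$. Their appendix statement misprints $\alpha_t$ as its reciprocal; we use the value in their main text.

The version in their main text takes $k=3$ and $\kappa=c=4$ and suppresses lower-order terms. For these values,
$$
F\le\log\Big(1+\frac{\|u\|\sqrt{T+4}\,\log^2(T+4)}{\epsilon}\Big).
$$

The proof is in Appendix A, and its shape is as follows. A step of length $d$ costs at most $\|\tilde g_t\|d\le G_td+2L_t\|w_t\|d$. The quadratic terms of the algorithm absorb the second summand in one line. The difficulty lies in $G_td$, because the curvature of $\Psi_t$ fades far from the origin. The shortfall must be covered by the growth $\Psi_{t+1}-\Psi_t$, and the next section shows that it is.

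## 3. Stability

For $x>0$, the infimum in (1) is attained at the learning rate
$$
\eta_t(x)=\min\Big\{\sqrt{F_t(x)/V_t},\ 1/G_{\max}\Big\}.
$$
This formula defines a nondecreasing concave function on $[0,\infty)$ with $\eta_t(0)=0$. The rate that is optimal for $h_s(y)$ is also admissible for $h_t(x)$. Therefore, for all $s,t$, all $x\ge0$ and all $y>0$,
$$
h_s(y)-h_t(x)\ \ge\ k\Big[\frac{F_s(y)-F_t(x)}{\eta_s(y)}+\eta_s(y)\,(V_s-V_t)\Big].\tag{2}
$$
Varying the point in (2) will give the curvature of $\Psi_t$, and varying the time will give its growth.

**Lemma 3.1.** *If $k\ge3$ and $c\ge4$, then for all $t$ and all $w,w'\in\mathcal H$,*
$$
G_t\|w-w'\|\ \le\ D_{\Psi_t}(w'|w)+\Psi_{t+1}(w')-\Psi_t(w')+\frac{\alpha_tG_t^2}{\sqrt{V_t}} .
$$

*Proof.* Set
$$
d=\|w-w'\|,\qquad r=\|w'\|,\qquad m=d+r+\alpha_t,\qquad \eta=\eta_t(m)>0 .
$$

*Curvature.* Let $0\le x<y\le d+r$. Then $F_t(y)-F_t(x)\ge (y-x)/m$ and $\eta_t(y)\le\eta$. So (2) with $s=t$ gives
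$$
h_t(y)-h_t(x)\ge\sigma(y-x),\qquad\text{where }\sigma=\frac{3}{\eta m}.
$$
Thus $h_t(x)-\sigma x$ starts at zero and is nondecreasing on $[0,d+r]$, so its primitive is convex and nondecreasing there. Composing with the norm shows that $\Psi_t-\frac\sigma2\|\cdot\|^2$ is convex on the closed ball of radius $d+r$ about the origin. This ball contains $w$ and $w'$, and hence
$$
D_{\Psi_t}(w'|w)\ \ge\ \frac{3d^2}{2\eta m}.\tag{3}
$$

*Growth.* Since $\alpha_{t+1}\le\alpha_t$, we have $F_{t+1}\ge F_t$. Also $V_{t+1}\le\frac54V_t$, so $\eta_{t+1}(x)\ge\frac23\eta_t(x)$. For $0<x\le m$, use (2) with $s=t+1$ and $y=x$, and then the concavity of $\eta_t$:
$$
h_{t+1}(x)-h_t(x)\ \ge\ 3\eta_{t+1}(x)G_t^2\ \ge\ 2\eta_t(x)G_t^2\ \ge\ \frac{2x}{m}\,\eta G_t^2 .
$$
Integrating over $[0,r]$ gives
$$
\Psi_{t+1}(w')-\Psi_t(w')\ \ge\ \frac{\eta G_t^2r^2}{m}.\tag{4}
$$

*Combination.* By $G_t\le1/\eta$ and two uses of $2ab\le a^2+b^2$,
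$$
\begin{aligned}
m\,G_td&=G_td^2+G_td\,(r+\alpha_t)\\
&\le\frac{d^2}{\eta}+\frac{d^2}{2\eta}+\frac{\eta G_t^2(r+\alpha_t)^2}{2}\\
&\le\frac{3d^2}{2\eta}+\eta G_t^2r^2+\eta G_t^2\alpha_t^2 .
\end{aligned}\tag{5}
$$
Divide by $m$. The first two terms become the right-hand sides of (3) and (4). For the third, $m\ge\alpha_t$ gives
$$
\eta\sqrt{V_t}\le\sqrt{F_t(m)}\le\sqrt{m/\alpha_t}\le m/\alpha_t,
$$
so $\eta G_t^2\alpha_t^2/m\le\alpha_tG_t^2/\sqrt{V_t}$. ∎

**Remark 3.2.** Jacobsen and Cutkosky (2023, Appendices B.1 and D), building on their 2022 paper, reach the corresponding estimate through the following steps:

- They compute three derivatives of the radial profile of $\Psi_t$ in each of two regimes.
- They verify a differential inequality between the second and third derivatives beyond a threshold radius.
- They apply Taylor's theorem with a Hessian bound for radial functions, using a limiting argument for segments through the origin.
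- They split into cases according to the position of the Taylor point, and integrate the differential inequality.

Lemma 3.1 needs none of these steps. It does retain two of their ideas. The growth of the regularizer is bounded by reusing a minimizing learning rate, and (3) is a first-order counterpart of their Hessian bound (2022, Lemma 7).

What we add is that the same comparison (2) also yields the curvature, and that $\eta_t$ may be replaced by its chord. Curvature and growth then share one learning rate $\eta$ and one denominator $m$, which reduces stability to the quadratic inequality (5).

## 4. Conclusion

The regret bound for quadratically bounded losses follows from the variational definition of the regularizer and the concavity of its optimal learning rate. The algorithm is unchanged, so the saddle-point guarantees that Jacobsen and Cutkosky (2023) deduce from the theorem follow as before. Taking $L_{\max}=0$ and $G_t=\|g_t\|$ also reproves the static bound of Jacobsen and Cutkosky (2022) for Lipschitz losses. The lower bounds and dynamic regret results of the 2023 paper are separate statements, which we have not addressed.

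## References

- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022. arXiv:2203.00444.
- A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. *ICML*, 2023. arXiv:2306.04923.
- J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. arXiv:2612.35471, 2026.
- Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
- G. Neu and N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024. arXiv:2402.13903.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
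- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. *COLT*, 2022.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs for Section 2 (Regret against Quadratically Bounded Losses)

### A.1. Proof of Theorem 2.2

What remains is the usual mirror descent telescoping. The cancellation of the $L_t$ terms and the two final sums follow Jacobsen and Cutkosky (2023), and we derive them in full.

*One round.* Fix $u\in W$. Write $d_t=\|w_t-w_{t+1}\|$ and $e_t=\alpha_tG_t^2/\sqrt{V_t}$, and define
$$
B_t=D_{\psi_t}(u|w_t)-\psi_t(u),\qquad
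Q_t=D_{\psi_t}(w_{t+1}|w_t)+\psi_{t+1}(w_{t+1})-\psi_t(w_{t+1}).
$$
First-order optimality of $w_{t+1}$ over $W$ gives
$$
\langle\tilde g_t,w_{t+1}-u\rangle
\le\langle\nabla\psi_t(w_t)-\nabla\psi_{t+1}(w_{t+1}),\,w_{t+1}-u\rangle
=B_t-B_{t+1}-Q_t,\tag{6}
$$
where the equality follows by expanding the divergences.

Lemma 3.1, together with $\kappa\ge4$ and $S_{t+1}\ge S_t$, gives $Q_t+e_t\ge G_td_t+2S_td_t^2$. Since $L_t\le\sqrt{L^2_{1:t}}\le S_t$, we also have $\lambda_t\le L_t\le\sqrt{\lambda_tS_t}$. Hence
$$
\begin{aligned}
\langle\tilde g_t,w_t-w_{t+1}\rangle
&\le G_td_t+2L_t\|w_t\|d_t\\
&\le G_td_t+2S_td_t^2+\frac{\lambda_t}2\|w_t\|^2\\
&\le Q_t+e_t+\frac{\lambda_t}2\|w_t\|^2 .
\end{aligned}\tag{7}
$$
Add (6), (7) and the inequality $-\lambda_t\langle w_t,w_t-u\rangle\le\frac{\lambda_t}{2}(\|u\|^2-\|w_t\|^2)$ to obtain
$$
\langle g_t,w_t-u\rangle\le B_t-B_{t+1}+\frac{\lambda_t}2\|u\|^2+e_t .
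$$

*Summation.* We have $B_1=0$ and $B_{T+1}\ge-\psi_{T+1}(u)$, so
$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\Psi_{T+1}(u)+\Big(\frac{\kappa S_{T+1}}2+\sum_{t=1}^T\frac{\lambda_t}2\Big)\|u\|^2+\sum_{t=1}^Te_t .\tag{8}
$$
We bound the three terms in turn.

For $x>0$ we have $\eta_t(x)^2V_t\le F_t(x)$, and therefore $h_t(x)\le2kF_t(x)/\eta_t(x)$. As $h_{T+1}$ is increasing,
$$
\Psi_{T+1}(u)\le\|u\|\,h_{T+1}(\|u\|)\le2k\|u\|\max\Big\{\sqrt{V_{T+1}F},\ G_{\max}F\Big\}.
$$

Next, $\lambda_t/2\le\sqrt{L^2_{1:t}}-\sqrt{L^2_{1:t-1}}$, so $\sum_{t\le T}\lambda_t/2\le S_{T+1}$.

Finally, put $v_t=V_t/G_{\max}^2$, so that $v_1\ge4$ and $v_{t+1}-1\le v_t\le v_{t+1}$. The function $1/(z\log^2z)$ decreases for $z>1$, so
$$
\sum_{t=1}^T\frac{e_t}{\epsilon G_{\max}}
=\sum_{t=1}^T\frac{v_{t+1}-v_t}{v_t\log^2v_t}
\le\sum_{t=1}^T\int_{v_t-1}^{v_{t+1}-1}\frac{dz}{z\log^2z}
\le\int_3^\infty\frac{dz}{z\log^2z}=\frac1{\log3}<1 .
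$$

Substituting these three bounds into (8) proves the theorem. ∎
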